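# Lower Bounds for Jacobi Recirculation: The Optimal Local Feedback Gain of a Frozen Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobi recirculation approximates a recirculated transformer by $K$ parallel rounds. Its known guarantee is an error of order $\chi^K$, where $\chi$ is the Lipschitz constant $g$ of the mixer times a layerwise bound on the frozen model. We ask how far this can be improved *for each frozen model separately*, in the worst case over prompts and $g$-Lipschitz mixers, near the plain forward pass. We assume smooth layers, a sensitivity bound uniform in length, and distinct destination states.

The answer is governed by a joint spectral radius $\Gamma$ of the frozen loop. The worst-case rate lies between $g\Gamma/40$ and $g\Gamma$, and equals $(1-o(1))g\Gamma$ as $g\to0$. For sufficiently weak mixing, every deterministic solver with $K$ rounds of $Q$ mixer queries per token has worst-case relative error at least $\frac13\big(g\Gamma/(10K^2Q)\big)^K$. This holds even if it receives all derivatives and evaluates the frozen model for free. If the loop reads only the last $b$ tokens, $K^2$ can be replaced by $b$. For such loops, weighted maximum-norm analysis overestimates $\Gamma$ by at most a factor $3\sqrt b$, and one softmax head attains this order.

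## 1 Introduction and related work

Recirculation (Mozer et al., 2026) mixes a deep state of each token into a shallower layer of a frozen transformer and rewrites that token's cache. Jacobi recirculation (Anonymous, 2027) evaluates the resulting recursion by parallel fixed-point iteration. Its analysis gives local convergence at the rate

$$\chi=g\Big[\prod_{i=1}^p(a_i+b_i\kappa_i)-\prod_{i=1}^p a_i\Big],\qquad g=\varepsilon\lambda, \tag{1}$$

where $a_i,b_i,\kappa_i$ bound the sensitivity of the $p$ loop layers and $g$ bounds that of the mixer. That paper shows that $\chi<1$ is the best condition its comparison argument can give, and suggests looking for faster solvers.

Standard lower bounds do not settle whether either the analysis or the solver can be improved. Picard iteration is optimal over all contractions (Nemirovsky & Yudin, 1983), even against deterministic methods with higher derivatives (Jang & Ryu, 2026). These proofs design the entire map. In recirculation, the transformer is given and carries all communication between tokens. Only the mixer is free, and it acts on one token at a time. A lower bound for a specially built transformer says nothing about the model at hand.

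In this work, we keep the frozen model arbitrary and build the hard instance from the mixer alone. The closest results are converse small-gain theorems, which build a bad perturbation for a given linear system (Khammash & Pearson, 1991; Shamma, 1994). Their perturbations may have memory or vary in time. For time-invariant linear perturbations, the usual scaled small-gain bound can be off by an unbounded factor (Treil, 2000). Formal Lipschitz constants of neural networks likewise let each layer choose its activation pattern freely, and are only upper bounds (Wang et al., 2022). Our difficulty is that a mixer has no memory and is the same function in every round.

We use the extremal norms of Rota & Strang (1960) and Barabanov (1988), the resisting oracles of Nemirovsky and Yudin, and a block form of an inequality of Krivine (1974).

**Contributions.** All results use Assumption 1 below and are local to the plain pass. (1) We identify the smallest constant $\Gamma$ that can replace the bracket in (1) as an asymptotic rate for all Lipschitz mixers. (2) We prove lower bounds for all deterministic solvers, on every frozen model with $\Gamma>0$. (3) We determine, up to a constant, how much maximum-norm analysis can lose on sliding-window loops.

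## 2 Preliminaries

**Recirculation.** Fix a frozen transformer, a layer pair $d<s$, and a set of prompts. For a prompt of length $T$, an array $x\in(\mathbb R^H)^T$ has one vector per token. We write $|x|\in\mathbb R_+^T$ for the vector of Euclidean norms and $\|x\|_\infty$ for its largest entry. Vector inequalities are entrywise.

Start the recirculated pass from $z_d+u$, where $z_d$ holds the destination states, and let the source pass read the resulting cache. Let $\Phi(u)$ be the change in the source states from their plain values $z_s^{\rm pl}$. Then $\Phi(0)=0$, and $\Phi_t(u)$ depends only on $u_{<t}$.

**Assumption 1.** *For each prompt, $\Phi$ is continuously differentiable and the states $z_{d,t}$ are distinct. The Jacobians $J=D\Phi(0)$ have $\|J\|_{\infty\to\infty}$ bounded uniformly over the prompts.*

The loop has *range $b$* if $J_{tj}=0$ whenever $t-j>b$. A loop of $p$ layers with attention window $W$ has range $p(W-1)$.

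**Mixers.** A mixing rule $\mathcal M$ induces the maps
$$m_t(y)=\mathcal M(z_{d,t},z^{\rm pl}_{s,t}+y)-z_{d,t}.$$
It has *gain $g$* if each $m_t$ is $g$-Lipschitz. This is the mixer hypothesis behind (1). Since the $z_{d,t}$ are distinct, every tuple of $g$-Lipschitz maps comes from a single rule, obtained with disjoint cutoffs around the $z_{d,t}$. We therefore identify a mixer with its tuple $m$.

**Error.** Sequential recirculation computes the unique solution of $u^\star=m(\Phi(u^\star))$. Jacobi recirculation computes
$$u^{(0)}=0,\qquad u^{(k)}=m(\Phi(u^{(k-1)})).$$
Its local worst-case error on a prompt is
$$E_K(g)=\lim_{\eta\downarrow0}\ \sup\left\{\frac{\|u^{(K)}-u^\star\|_\infty}{\|u^\star\|_\infty}:\ m\text{ has gain }g,\ \ 0<\|u^\star\|_\infty\le\eta\right\}.$$
A bar, as in $\bar E_K$, denotes the supremum over prompts. Under the layer bounds in (1), the cache of round $k$ is Lipschitz in $u^{(k)}$, and $u^{(k+1)}$ is Lipschitz in that cache. Cache errors therefore have the same asymptotic rate.

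## 3 The optimal feedback gain

### 3.1 The loop gain

Call a sequence of arrays *admissible* if $\|x^0\|_\infty\le1$ and $|x^{k+1}|\le|Jx^k|$. Let $N_K$ be the largest value of $\|x^K\|_\infty$ over such sequences. Equivalently,
$$N_K=\max\|\Delta_KJ\cdots\Delta_1J\|_{\infty\to\infty},$$
where each $\Delta_k$ is block diagonal with $H\times H$ blocks of operator norm at most one. The sequence $\bar N_K$ is submultiplicative, so we may define the *loop gain*
$$\Gamma=\lim_{K\to\infty}\bar N_K^{1/K}=\inf_{K\ge1}\bar N_K^{1/K}.$$
It does not depend on the mixer.

If the layer bounds in (1) hold near the plain pass of every prompt, the bracket bounds $\bar N_1$ (Anonymous, 2027, Eq. (11) and Lemmas B.5 and B.16). Hence $g\Gamma\le g\bar N_1\le\chi$.

### 3.2 Matching bounds for Jacobi recirculation

An admissible sequence chooses a new $\Delta_k$ in every round. Our first result shows that one fixed mixer can do almost as much harm. Define
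$$h(\theta)=\begin{cases}\theta(1-3\theta)/(1-\theta),&0\le\theta\le1/5,\\ 1/10,&1/5<\theta\le4,\\ \big(\theta+\sqrt{\theta^2-4\theta}\big)/2,&\theta>4.\end{cases}$$
Then $h(\theta)\ge\theta/40$. Moreover, $h(\theta)=\theta-O(\theta^2)$ near zero, and $h(\theta)\ge\theta-2$ for $\theta>4$. All proofs are in Appendix B.

**Theorem 1 (Optimal feedback gain).** *Under Assumption 1, for all $g>0$ and $K\ge1$,*
$$h(g\Gamma)^K\le\bar E_K(g)\le g^K\bar N_K.$$
*In particular, the rate $\rho(g)=\limsup_K\bar E_K(g)^{1/K}$ satisfies*
$$g\Gamma/40\le\rho(g)\le g\Gamma,\qquad \lim_{g\downarrow0}\rho(g)/g=\Gamma.$$

Thus the guarantee $\rho(g)\le g\Gamma'$ holds for all $g$ if and only if $\Gamma'\ge\Gamma$.

The theorem also locates the threshold for length-independent local convergence within a factor of four. If $g\Gamma<1$, the error decays geometrically, uniformly over prompts. If $g\Gamma>4$, then for every $K$ some prompt and mixer make $K$ rounds multiply the initial error by at least $2^K$.

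Prompts of bounded length have $\Gamma=0$, because $T$ rounds are exact. The following statement covers a single finite prompt.

**Proposition 1 (One prompt).** *Under Assumption 1, fix a prompt and $g,\gamma>0$. Put $A=\max_{k\ge0}N_k/\gamma^k$ and $h=h(g\gamma)$. Then $E_k(g)\le g^kN_k\le A(g\gamma)^k$ for all $k$. Conversely, there is $k_0$ such that*
$$E_k(g)\ge h^k\quad\text{for all }k\le k_0,\qquad E_{k_0}(g)\ge Ah^{k_0}.$$

### 3.3 The loss of maximum-norm analysis

The bound (1) is proved in a maximum norm over tokens. One might hope to recover $\Gamma$ by using exact sensitivities and weighting the tokens.

Let $\Gamma_{\max}$ be the infimum of all $\gamma$ with the following property. There is a constant $C$ such that each prompt has weights $\omega\in[1,C]^T$ for which $|x|\le\omega$ implies $|Jx|\le\gamma\omega$. Iterating this implication gives $\Gamma\le\Gamma_{\max}$, and constant weights give $\Gamma_{\max}\le\bar N_1$.

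**Proposition 2 (A square-root gap).** *Under Assumption 1, every loop of range $b$ has $\Gamma_{\max}\le3\sqrt b\,\Gamma$. For every even $b\ge2$, there is a loop of range $b$ and hidden size $O(b)$ with*
$$\Gamma_{\max}\ge\sqrt{b/2}\,\Gamma>0.$$
*This loop is one softmax head, without normalization or a feedforward block.*

In the example, each query can be disturbed strongly by some perturbation of the keys. No single perturbation does this to all queries, and the maximum norm cannot see the difference.

## 4 Lower bounds for other solvers

A *$(K,Q)$-solver* is a deterministic algorithm that knows $\Phi$ and has unlimited computation. In each of $K$ rounds, it chooses at most $Q$ points for each token $t$. At each point it receives the germ of $m_t$, which includes the value and all derivatives. It then outputs an estimate $\hat u$ of $u^\star$.

Jacobi recirculation, its damped and Anderson-accelerated variants, and parallel Newton methods (Lim et al., 2024; Gonzalez et al., 2025) are solvers with $Q=1$.

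**Theorem 2 (All deterministic solvers).** *Suppose Assumption 1 holds and $\Gamma>0$. Fix $g>0$ and $K,Q\ge1$, and define $\sigma$ in either of the following cases.*

*(i) If $g\bar N_1\le1$, as is the case when $\chi\le1$, let*
$$\sigma=\frac{\min\{g\Gamma,\ 1/(8KQ)\}}{10K^2Q}.$$

*(ii) If the loop has range $b$, let*
$$\sigma=\frac{\min\{g\Gamma,\ 1\}}{10\,bQ}.$$

*Then there is a prompt with the following property. For every sufficiently small $\eta>0$ and every $(K,Q)$-solver, some smooth mixer of gain $g$ with $\sup_{t,y}\|m_t(y)\|\le\eta$ gives*
$$\|\hat u-u^\star\|_\infty\ge\tfrac13\,\sigma^K\eta.$$

On the same mixers, Jacobi recirculation has error at most $(g^K\bar N_K+o(1))\eta$ as $\eta\to0$. We compare the two bounds in three regimes.

**Few rounds.** Fix $K$ and $Q$ and let $g\to0$. The best possible relative error is $\Theta(g^K)$, and Jacobi recirculation attains this order.

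**High accuracy.** Fix $Q$ and $g$ with $g\bar N_1<1$. By (i), relative error $\delta$ requires $\Omega(\log(1/\delta)/\log\log(1/\delta))$ rounds. Jacobi recirculation needs $O(\log(1/\delta))$.

**Sliding windows.** If the loop has range $b$ and $g\Gamma<1$, then (ii) forces
$$K\ge\frac{\log(1/(3\delta))}{\log(1/(g\Gamma))+\log(10bQ)}.$$
Jacobi recirculation needs at most $(1+o(1))\log(1/\delta)/\log(1/(g\Gamma))$ rounds as $\delta\to0$. The ratio of the leading coefficients tends to one as $g\to0$.

## 5 Conclusion

Under Assumption 1, the loop gain determines the local worst-case rate of Jacobi recirculation within a universal factor, and exactly to first order in the mixer gain. When it is positive, no deterministic solver improves the order of the error for a fixed number of rounds and queries. A better order must therefore come from randomization or from properties of the mixer beyond its Lipschitz constant.

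## A Limitations and future work

**Limitations.** Our upper bounds are local, and we have not measured $\Gamma$ on pretrained models. The hard mixers depend on the prompt and on $K$, and in Theorem 2 also on the solver. They need not be fixed-coefficient rules or small sigmoid networks.

We impose no bound on the mixer's second derivatives or on its sensitivity to $z_d$. There is thus no conflict with the local quadratic convergence of Newton's method for one fixed smooth mixer. Randomized solvers are not covered.

**Future work.** We do not know whether $K^2$ and $b$ in Theorem 2 can be replaced by a universal constant. The best constants in place of $4$ and $40$ in Section 3.2 are also open.

## B Statements and proofs

### B.1 A norm adapted to the frozen loop

Fix a prompt and $\gamma>0$, and define
$$\nu(x)=\max_{k\ge0}\ \gamma^{-k}\max_{\Delta_0,\dots,\Delta_k}\|\Delta_kJ\cdots\Delta_1J\Delta_0x\|_\infty.$$
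Terms with $k\ge T$ vanish by causality, so $\nu$ is a norm.

The arrays $\Delta_0x$ are exactly the arrays $v$ with $|v|\le|x|$. Hence $\nu(x)$ depends only on $|x|$, and we also write $\nu(r)$ for $r\in\mathbb R_+^T$. This function is monotone, convex and positively homogeneous. With $A=\nu(\mathbf 1)=\max_kN_k/\gamma^k$,
$$\|x\|_\infty\le\nu(x)\le A\|x\|_\infty,\qquad \nu(Jx)\le\gamma\nu(x). \tag{2}$$
Separating the term $k=0$ gives
$$\nu(r)=\max\Big\{\|r\|_\infty,\ \gamma^{-1}\max_{|v|\le r}\nu(Jv)\Big\}. \tag{3}$$

Call $r$ *terminal* if $\nu(r)=\|r\|_\infty$. If $r$ is not terminal, (3) provides an *extremal array* $v$, with $|v|\le r$ and $\nu(Jv)=\gamma\nu(r)$.

Since $\bar N_k\ge\Gamma^k$, the constant $A$ is unbounded over the prompts when $\gamma<\Gamma$. It is bounded over the prompts when $\gamma>\Gamma$.

### B.2 Proofs of Proposition 1 and Theorem 1

**Upper bound.** Take mixers of gain $g$ with $\|u^\star\|_\infty\to0$ whose error ratios tend to $E_K(g)$. They satisfy
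$$|u^{(k+1)}-u^\star|\le g\,|\Phi(u^{(k)})-\Phi(u^\star)|.$$
As $\Phi$ is locally Lipschitz, the arrays $(u^{(k)}-u^\star)/(g^k\|u^\star\|_\infty)$ stay bounded for $k\le K$. Pass to a convergent subsequence. Continuous differentiability shows that the limit is admissible, so $E_K(g)\le g^KN_K$.

**Reduction to the Jacobian.** Let $\psi_t$ be $g$-Lipschitz with $\psi_t(0)=0$. Suppose $0<\|x^0\|_\infty\le1$ and $x^{k+1}=\psi(Jx^k)$. Put $u^\star=-\eta x^0$ and
$$m_t(y)=u^\star_t+\eta\,\psi_t\big((y-\Phi_t(u^\star))/\eta\big).$$
This mixer has gain $g$ and fixed point $u^\star$. By induction and differentiability at zero, $(u^{(k)}-u^\star)/\eta\to x^k$ as $\eta\to0$. Therefore
$$E_k(g)\ge\|x^k\|_\infty. \tag{4}$$

Replace $J$ by $J/\gamma$ and $\psi$ by $\psi(\gamma\,\cdot)$. We may then take $\gamma=1$, with gain $\theta=g\gamma$. We use radial maps $\psi_t(e)=c_t(\|e\|)$, where $c_t:[0,\infty)\to\mathbb R^H$ is a $\theta$-Lipschitz curve starting at zero.

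If $\mathbf 1$ is terminal, then $A=1$ and $k_0=0$ works. Otherwise let $x^0$ be extremal for $\mathbf 1$, so that $\nu(Jx^0)=A$. At step $k=1,2,\dots$, we construct curves for which one of the following holds:
$$\text{(stop)}\ \ \|x^k\|_\infty\ge Ah^k,\qquad\qquad\text{(continue)}\ \ \nu(Jx^k)\ge Ah^k.$$
By (2), the second alternative implies $\|x^k\|_\infty\ge h^k$. Causality gives $Jx^{T-1}=0$, so the construction stops at some $k_0$. Proposition 1 then follows from (4).

**Weak mixing: $\theta\le1/5$.** We rebuild the curves near the origin at each step, starting from zero curves. Let $r=|Jx^{k-1}|$ and $a=\nu(r)\ge Ah^{k-1}$. For an array $v$ with $|v|\le r$, define
$$\tilde c_t(s)=\theta v_t\min\{s/r_t,1\}+c_t(\max\{s,r_t\})-c_t(r_t),$$
with $\tilde c_t=c_t$ if $r_t=0$. This curve starts at zero and is $\theta$-Lipschitz. It also satisfies
$$\tilde c_t(r_t)=\theta v_t,\qquad \sup_s\|\tilde c_t(s)-c_t(s)\|\le2\theta r_t.$$

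The change affects all earlier rounds, but contraction limits its effect. Let $\tilde x^j$ be the new trajectory from $x^0$, and put $D_j=\nu(\tilde x^j-x^j)$. Then $D_0=0$ and $D_j\le\theta D_{j-1}+2\theta a$, so $D_j\le2\theta a/(1-\theta)$. Since $\theta v=\tilde\psi(Jx^{k-1})$,
$$\nu(\tilde x^k-\theta v)\le\theta D_{k-1}\le\frac{2\theta^2a}{1-\theta}=(\theta-h)a.$$

If $r$ is terminal, take $|v|=r$. Then $\|\tilde x^k\|_\infty\ge ha$, and we stop. Otherwise take $v$ extremal for $r$. Then $\nu(J\tilde x^k)\ge ha$, and we continue with the new curves.

**Intermediate mixing: $1/5<\theta\le4$.** Use the preceding construction with gain $1/5$, for which $h=1/10$.

**Strong mixing: $\theta>4$.** Now we extend the curves outward. Put
$$R^0=0,\qquad R^k=\max\{R^{k-1},|Jx^{k-1}|\},\qquad d^k=R^k-R^{k-1},\qquad \delta_k=\nu(d^k).$$
Thus $\delta_1=A$. Before step $k$, each $c_t$ is defined on $[0,R_t^{k-1}]$, which determines $x^0,\dots,x^{k-1}$. Assume inductively that $\delta_{j+1}\ge h\delta_j$ for $j<k$. Then $\theta\delta_k\ge Ah^k$.

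Given $|v|\le d^k$, extend $c_t$ linearly over $[R_t^{k-1},R_t^k]$ with total increment $\pm\theta v_t$, using one sign for all tokens. The curves remain $\theta$-Lipschitz, and earlier iterates do not change. We obtain $x^k=w\pm\theta v$, where $w$ does not depend on the sign.

If $d^k$ is terminal, take $|v|=d^k$. One sign gives $\|x^k\|_\infty\ge\theta\delta_k$. We stop and extend the curves by constants.

Otherwise take $v$ extremal for $d^k$. One sign gives $\nu(Jx^k)\ge\theta\delta_k$, and we continue. Since $|Jx^k|\le d^1+\dots+d^{k+1}$ and $\theta=h^2/(h-1)$,
$$\delta_{k+1}\ge\theta\delta_k-\sum_{j\le k}\delta_j\ge\Big(\theta-\frac h{h-1}\Big)\delta_k=h\delta_k.$$
This closes the induction and proves Proposition 1.

**From one prompt to all prompts.** The upper bound of Theorem 1 is already proved, and the lower bound is trivial if $\Gamma=0$. Otherwise fix $0<\gamma<\Gamma$. Proposition 1 gives
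$$Ah^{k_0}\le E_{k_0}(g)\le(g\bar N_1)^{k_0}.$$
Since $A$ is unbounded over the prompts, so is $k_0$. Hence $\bar E_K(g)\ge h(g\gamma)^K$ for every $K$. Let $\gamma\uparrow\Gamma$ and use the left continuity of $h$. ∎

### B.3 Proof of Theorem 2(i)

Put $n=KQ$. Decrease $g$ if necessary so that $g\Gamma\le1/(8n)$. Set $\gamma=4\Gamma/5$ and $\tau=g\gamma$, so that $\sigma=\tau/(8Kn)$. Choose a prompt with $A>\sigma^{-K}$.

**How the fixed point moves.** For any $\zeta>0$, there is a neighborhood $U$ of zero on which
$$\nu\big(\Phi(u')-\Phi(u)-J(u'-u)\big)\le\zeta\gamma\,\nu(u'-u).$$
Let $m,m'$ have gain $g$ and fixed points $u,u'\in U$. Put $y=\Phi(u)$, $y'=\Phi(u')$ and $w=m'(y)-m(y)$. Then $u'-u-w=m'(y')-m'(y)$. With $\tau'=\tau(1+\zeta)$, this gives
$$\nu(u'-u-w)\le\tau'\nu(u'-u),\qquad \nu(u'-u)\le\frac{\nu(w)}{1-\tau'}.$$
Since $\tau/(1-\tau)\le1/(7n)$, we can fix $\zeta$ so small that $\tau'<1$ and $(\tau'+\zeta)/(1-\tau')\le1/(4n)$. Then
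$$\nu(u'-u-w)\le\frac{\nu(w)}{4n},\qquad \nu(y'-y-Jw)\le\frac{\gamma\,\nu(w)}{4n}. \tag{5}$$
Take $\eta$ so small that $U$ contains all arrays with $\|u\|_\infty\le\eta$.

**The invariant.** Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[3/4,\infty)$, and has $|\beta'|\le2$.

We construct mixers $m^k$, vectors $a^k\in\mathbb R_+^T$, and scalar bumps $B_t^k$. Write $y^k$ for the value of $\Phi$ at the fixed point of $m^k$. Start with
$$m^0=0,\qquad a^0=(\eta/2)\mathbf 1,\qquad B_t^0\equiv1.$$
For $k\ge1$, we will choose radii $r^k$ and put
$$a^k=\frac{g\,r^k}{2K},\qquad B_t^k(y)=\beta\big(\|y-y_t^k\|/r_t^k\big),$$
with $B_t^k=0$ if $r_t^k=0$. We maintain two properties.

1. Each $B_t^k$ vanishes near all queries at token $t$ in the first $k$ rounds of the run on $m^k$.
2. $\nu(a^k)\ge\sigma^kA\eta/2$ and $\|a^k\|_\infty\le2^{-k}\eta/2$.

Each update adds $w_tB_t^k$ to $m_t^k$ for some $|w|\le a^k$. It adds nothing to the gain when $k=0$, and at most $g/K$ when $1\le k\le K$. All mixers below are therefore smooth and have gain $g$. By property 2, they are bounded by $\eta$, so (5) applies.

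**One round.** Let $k<K$. Property 2 and the choice of $A$ show that $a^k$ is not terminal. Let $v$ be extremal for it, and consider the mixers $m^k+svB^k$ for $s\in[-1,1]$.

By property 1, they all give the same answers for $k$ rounds. They therefore produce the same queries through round $k+1$. Let $P_t$ be the set of these queries at token $t$, so $|P_t|\le n$.

Let $y(s)$ be the value of $\Phi$ at the fixed point of the mixer with parameter $s$. Define
$$r_t(s)=\min\big\{|Jv|_t,\ \operatorname{dist}(y_t(s),P_t)\big\}.$$
Define $\tilde r(s)$ in the same way, with $y^k+sJv$ in place of $y(s)$.

Take $s$ uniform on $[-1,1]$. For $0\le\alpha\le1/n$, the probability that $\tilde r_t(s)<\alpha|Jv|_t$ is at most $n\alpha$, since each query excludes an interval of length at most $2\alpha$. Integrating over $\alpha$ gives $\mathbb E\,\tilde r(s)\ge|Jv|/(2n)$. By monotonicity and convexity, some $s$ satisfies
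$$\nu(\tilde r(s))\ge\frac{\gamma\,\nu(a^k)}{2n}.$$
Now $\tilde r(s)\le r(s)+|y(s)-y^k-sJv|$. By (5), $\nu(r(s))\ge\gamma\nu(a^k)/(4n)$.

Set $m^{k+1}=m^k+svB^k$ and $r^{k+1}=r(s)$. Property 1 follows from the definition of $r(s)$. Property 2 follows from
$$\nu(a^{k+1})\ge\frac{\tau}{8Kn}\,\nu(a^k),\qquad \|a^{k+1}\|_\infty\le\frac{g\bar N_1}{2K}\,\|a^k\|_\infty.$$

**The final pair.** Take $|w|=a^K$. The mixers $m^K\pm wB^K$ give the same answers in all $K$ rounds, so the solver returns the same $\hat u$ for both. By (5), their fixed points satisfy $\nu(u^+-u^-)\ge\frac32\nu(a^K)$. By (2), one of the two errors is at least
$$\frac{3\,\nu(a^K)}{4A}\ge\frac38\,\sigma^K\eta.\qquad∎$$

### B.4 Proof of Theorem 2(ii)

Decrease $g$ if necessary so that $g\Gamma\le1$. Put $\gamma=4\Gamma/(5b)$, so that $\sigma=g\gamma/(8Q)$ and $gb\gamma\le1$.

**A heaviest path.** Give a path $t_0<\dots<t_\ell$ the weight $\prod_{i=1}^\ell(\|J_{t_it_{i-1}}\|/\gamma)$. At most $b^k$ paths of length $k$ and nonzero weight end at any token. Hence some path has weight at least $N_k/(b\gamma)^k$.

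Since $b\gamma<\Gamma$, path weights are unbounded over the prompts. Each factor is at most $\bar N_1/\gamma$. We can thus choose a prompt whose heaviest path has length $\ell\ge K$.

Index the tokens of this path by $0,\dots,\ell$. Let $\omega_i$ be the weight of its first $i$ links divided by its total weight. Neither truncating the path nor taking a shortcut increases its weight. Therefore
$$0<\omega_i\le\omega_\ell=1,\qquad \|J_{ij}\|\,\omega_j\le\gamma\omega_i\quad(j<i), \tag{6}$$
with equality in the last bound for $j=i-1$. For $i<\ell$, let $v_i$ be a unit vector attaining $\|J_{i+1,i}\|$. Let $v_\ell$ be any unit vector.

Choose $\eta$ so small that on the ball $\|u\|_\infty\le\eta$,
$$\|\Phi(u')-\Phi(u)-J(u'-u)\|_\infty\le\frac{\gamma\min_i\omega_i}{2Q}\,\|u'-u\|_\infty. \tag{7}$$

**The invariant.** All mixers vanish off the path. Put $a_k=\sigma^k\eta/2$ and $R_k=4a_k/g$, so that $R_{k+1}=\gamma a_k/(2Q)$.

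After $k$ rounds we have a smooth mixer $m^k$ of gain $g$, bounded by $\sum_{j<k}a_j$. Write $u^k$ for its fixed point and $y^k=\Phi(u^k)$. For each $i\ge k$, the map $m_i^k$ is constant on the open ball $B(y_i^k,R_k\omega_i)$, and this ball contains no query at token $i$ from the first $k$ rounds. Initially $m^0=0$.

**One round.** Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$, vanishes on $[7/8,\infty)$, and has $|\beta'|\le4$. For $i\ge k$ and $s_i\in[-1,1]$, add to $m_i^k$ the bump
$$w_i\,\beta\big(\|y-y_i^k\|/(R_k\omega_i)\big),\qquad w_i=s_ia_k\omega_iv_i.$$
Put $w=0$ at all other tokens. Each bump is $g$-Lipschitz and is supported where $m_i^k$ is constant, so the gain remains $g$. Earlier answers do not change. The queries of round $k+1$ therefore do not depend on the $s_i$.

Choose $s_k,\dots,s_{\ell-1}$ in order, and set $s_\ell=0$. As $s_{i-1}$ varies, the point $y_i^k+(Jw)_i$ traverses a closed segment of length $2\gamma a_k\omega_i$. Open balls of radius $\gamma a_k\omega_i/Q$ around $Q$ points cannot cover this segment. We can thus keep the point at least that far from the new queries at token $i$. Later choices do not move it.

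Put $y'=\Phi(u^k+w)$. By (7), for $i\ge k+1$, the point $y_i'$ is at distance at least $R_{k+1}\omega_i$ from the new queries. By (6), (7) and the range bound,
$$\|y_i'-y_i^k\|+R_{k+1}\omega_i\le(b+1)\gamma a_k\omega_i\le R_k\omega_i/2.$$
So for $i\ge k$, the ball $B(y_i',R_{k+1}\omega_i)$ lies where the new mixer equals $u_i^k+w_i$. For $i<k$, causality gives $y_i'=y_i^k$. Hence $u^k+w$ is exactly the new fixed point, and the invariant holds for $k+1$.

**The final pair.** After $K$ rounds, add such a bump at token $\ell$ alone, with $w_\ell=\pm a_Kv_\ell$. Both mixers are bounded by $\sum_ka_k\le\eta$ and give the same answers. Their fixed points differ by $2a_K$ at that token. One error is therefore at least $a_K=\sigma^K\eta/2$. ∎

### B.5 Proof of Proposition 2

For a random array $\xi$, put $[\xi]_t=(\mathbb E\|\xi_t\|^2)^{1/2}$. The following is a block form of Krivine's inequality. We prove it by the standard truncation argument for Grothendieck's inequality (see Diestel et al., 1995).

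**Lemma B.1.** *The norm of Appendix B.1 satisfies $\nu([J\xi])\le3\gamma\,\nu([\xi])$ for all square-integrable $\xi$.*

*Proof.* Let $\Lambda$ be the least constant for which $\nu([J\xi])\le\Lambda\nu([\xi])$ always holds. It is finite because $T$ is finite. Both sides depend only on second moments, so it suffices to consider centered Gaussian $\xi$.

A centered Gaussian vector $Z$ with covariance eigenvalues $\lambda_i$ can be written so that
$$\|Z\|=\Big(\sum_i\lambda_iG_i^2\Big)^{1/2}\ge\frac{\sum_i\lambda_i|G_i|}{(\sum_i\lambda_i)^{1/2}},$$
with independent standard normal $G_i$. Hence $\mathbb E\|Z\|\ge c\,(\mathbb E\|Z\|^2)^{1/2}$, where $c=\sqrt{2/\pi}$. Also $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$.

Let $\xi_t'$ be the projection of $\xi_t$ onto the ball of radius $M[\xi]_t$, and put $\xi''=\xi-\xi'$. The inequality $(s-M)_+\le s^2/(4M)$ gives $[\xi'']\le\frac{\sqrt3}{4M}[\xi]$. Moreover,
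$$c\,[J\xi]\le\mathbb E|J\xi|\le\mathbb E|J\xi'|+[J\xi''].$$
Apply $\nu$, using convexity and (2), and take the supremum over $\xi$. This gives
$$c\Lambda\le\gamma M+\frac{\sqrt3}{4M}\Lambda.$$
With $M=\sqrt3/(2c)$, we get $\Lambda\le(\sqrt3\pi/2)\gamma<3\gamma$. ∎

**Upper bound.** Fix $\gamma>\Gamma$, so that $A$ is bounded over the prompts. Define $F(r)_t=\max_{|x|\le r}|Jx|_t$. This map is monotone, subadditive and positively homogeneous.

Tokens in one residue class modulo $b$ read disjoint sets of positions. One array with $|x|\le r$ therefore attains $F(r)_t$ for all $t$ in that class. Choosing the class uniformly gives a random array with $[\xi]\le r$ and $[J\xi]\ge F(r)/\sqrt b$. By Lemma B.1,
$$\nu(F(r))\le3\sqrt b\,\gamma\,\nu(r).$$

For $\gamma'>3\sqrt b\,\gamma$, put $\omega=\sum_{k\ge0}(\gamma')^{-k}F^k(\mathbf 1)$. Then
$$F(\omega)\le\gamma'\omega,\qquad 1\le\omega_t\le\frac{A}{1-3\sqrt b\,\gamma/\gamma'}.$$
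Thus $\Gamma_{\max}\le\gamma'$. Taking infima gives $\Gamma_{\max}\le3\sqrt b\,\Gamma$.

**The example.** Let $n=b+1$, and let $e_t$ be the basis vector of $\mathbb R^n$ with index $t\bmod n$. The residual stream has three blocks of size $n$, and $z_{d,t}=(e_t,0,0)$. One further coordinate, ignored by the layer, makes the states distinct. We take prompts of all lengths.

The head has window $n$ and unit score scale. Its query is the first block, its key is $n$ times the second block, and its value is the first block divided by $n$. Its output is added to the third block.

In the plain pass all keys vanish, so attention is uniform. Let $\Pi$ be the projection orthogonal to the all-ones vector, and let $x',x''$ be the first two blocks of $x$. Differentiating the softmax gives, for $t\ge b$,
$$(Jx)_t=\frac1n\,\Pi\sum_{j=t-b}^{t-1}e_j\langle e_t,x_j''\rangle+\frac1{n^2}\sum_{j=t-b}^{t-1}x_j' \tag{8}$$
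in the third block. Assumption 1 holds.

*Bounding $\Gamma$.* Let $\|\cdot\|_F$ be the Euclidean norm of a whole array. The vectors $e_j$ in one window are orthonormal, and so are the queries $e_t$ that read a given position. Over the rows $t\ge b$, the first term of (8) therefore has norm at most $\|x''\|_F/n$. The second is a convolution of norm at most $\|x'\|_F/n$.

In an admissible sequence, $x^k$ vanishes at positions $t<k$. Hence
$$\|x^{k+1}\|_F\le(\sqrt2/n)\|x^k\|_F\qquad\text{for }k\ge n.$$
Once the matrices $\Delta_k$ are fixed, an entry $x_t^K$ with $K\ge n$ depends on at most $Kn$ entries of $x^n$. Setting the others to zero gives
$$\bar N_K\le\bar N_n\sqrt{Kn}\,(\sqrt2/n)^{K-n},$$
so $\Gamma\le\sqrt2/n$.

*Bounding $\Gamma_{\max}$.* Suppose the weights $\omega$ satisfy the condition of Section 3.3 with rate $\gamma$. Fix $t\ge b$ and put $\mu=\min_{t-b\le j<t}\omega_j$. On this window take $x_j''=\pm\mu e_t$, with equally many signs of each kind, and set all other entries to zero. Then (8) gives
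$$\gamma\omega_t\ge\mu\sqrt b/n.$$
If $\gamma<\sqrt b/n$, the weights must grow geometrically with $t$, contradicting their uniform bound. Hence
$$\Gamma_{\max}\ge\sqrt b/n\ge\sqrt{b/2}\,\Gamma.$$
The upper bound already proved then shows $\Gamma\ge1/(3n)>0$. ∎
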